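# How Many Imagined Failures Does Greedy Batch Design Need?

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Greedy Batch Design with Several Criteria. 2 Scenario Lists That Serve Every Search Space.

## 1 Greedy Batch Design with Several Criteria

### 1.1 Problem Formulation

Let $E$ be a finite set of candidate peptides, and fix a number $d\ge2$ of criteria. The label $y_i(e)\in\{0,1\}$ records whether peptide $e$ passes criterion $i$. Each criterion has its own prediction model, so we take the $d$ random vectors $y_i=(y_i(e))_{e\in E}$ to be independent. Within one criterion, labels may be arbitrarily dependent. A peptide is a *hit* if $h(e)=\prod_i y_i(e)$ equals 1. For a batch $S\subseteq E$, write

$$F_S=\prod_{e\in S}(1-h(e)),\qquad \mathrm{PI}(S)=1-\mathbb E F_S .$$

Let $S^*$ maximize the probability of improvement $\mathrm{PI}$ over batches of size $M$, and let $\mathrm{OPT}=\mathrm{PI}(S^*)$.

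The POOL method [15] repeatedly adds the peptide with the largest

$$\mathrm{gain}(e)=\mathbb E[F_S\,h(e)]=\mathrm{PI}(S\cup\{e\})-\mathrm{PI}(S).$$

By submodularity [13], this achieves $(1-1/\mathrm e)\mathrm{OPT}$ for every prediction model. However, conditioning on $F_S=1$ couples the $d$ models, since a batch can fail in $(2^d-1)^{|S|}$ ways. Sect. 1.5 of [15] therefore invents one complete set of labels under which every chosen peptide misses, and conditions on that instead. No guarantee is given for this replacement.

We ask: **how much of the guarantee survives if the imagined failures are chosen as well as possible, and how many of them are needed?**

A *scenario* for $S$ is a function $K=\prod_{i=1}^dK_i(y_i|_S)$ with all $K_i\ge0$. Reweighting by $K$ keeps the criteria independent. Scenarios include complete labelings of $S$, partial labelings, and arbitrary soft evidence.

A *$k$-scenario rule* starts from $S=\emptyset$ and takes $M$ steps. At each step it forms a sum $H$ of at most $k$ scenarios for the current $S$, with $\mathbb EH>0$, and adds a peptide from

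$$\operatorname*{arg\,max}_{e\in E\setminus S}\ \mathbb E[H\,h(e)].\tag{1}$$

The rule knows the model and has unlimited computation. It may choose new scenarios at every step and break ties as it likes. The heuristic of [15] is a 1-scenario rule.

For each model, take the largest $\mathrm{PI}$ that a $k$-scenario rule can reach. Let $V(M,k,n)$ be the infimum of this quantity over models with $M\le|E|\le n$ and $\mathrm{OPT}\ge1/2$. Throughout, relations between random variables hold almost surely, and unspecified constants depend only on $d$.

Sect. 1.2 determines $V$ up to logarithmic factors. Sect. 1.3 shows that complete labelings do much worse than general scenarios, and Sect. 1.4 gives a small example. Sect. 2 treats search spaces of unlimited size.

### 1.2 The Scenario Budget and Its Performance Guarantee

Imagined outcomes are common in batch Bayesian optimization, where they appear as the "constant liar" [6] and as sampled "fantasies" [14]. With one binary criterion there is only one way to fail, and imagining it gives the exact greedy step [10, 15]. Replacing a coverage objective by many sampled outcomes is also standard [2, 17]. We know of no earlier bound on what the best possible scenarios can achieve.

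**Theorem 1.** For all $M\ge2$, $k\ge1$ and $n\ge M^8$,

$$V(M,k,n)\ \ge\ c\,\min\left\{1,\ \frac1{M^{1-1/d}}+\Big(\frac{k}{M\ln n}\Big)^{d-1}\right\},$$

$$V(M,k,n)\ \le\ C\ln(kM)\left[\frac1{M^{1-1/d}}+\Big(\frac{k\ln(kM)}{M\ln n}\Big)^{d-1}\right].$$

Up to powers of $\ln(M\ln n)$, there are three regimes.

| Scenarios per step | Best worst-case $\mathrm{PI}$ |
|---|---|
| $1\le k\le M^{1-1/d}\ln n$ | $M^{-(1-1/d)}$ |
| $M^{1-1/d}\ln n\le k\le M\ln n$ | $(k/(M\ln n))^{d-1}$ |
| $k\ge M\ln n$ | constant |

For the three enzymes in [15], one well-chosen scenario secures order $M^{-2/3}$. Raising the budget to $M^{2/3}\ln n$ scenarios improves this by logarithmic factors at most.

The theorem follows from three lemmas. The first two give the two terms of the lower bound, and the third gives the upper bound.

#### 1.2.1 One Scenario: Blame the Least Likely Criterion

The first rule reports each chosen peptide as a failure to just one of the $d$ models.

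**Algorithm 1.** (Greedy Algorithm with Single Blame)

1. Start with $S=\emptyset$ and the sure event $\mathcal B$.
2. Add a peptide $e\notin S$ maximizing $\mathbb P(h(e)=1\mid\mathcal B)$.
3. Find $i$ minimizing $\mathbb P(y_i(e)=1\mid\mathcal B)$, and replace $\mathcal B$ by $\mathcal B\cap\{y_i(e)=0\}$.
4. Repeat steps 2 and 3 until $|S|=M$. If $\mathcal B$ becomes null, finish with $H=1$.

**Lemma 1.** If $\mathrm{OPT}\ge1/2$, Algorithm 1 reaches $\mathrm{PI}\ge\frac14(4M)^{-(1-1/d)}$.

*Proof.* Consider a step that begins with $\mathbb P(\mathcal B)\ge3/4$. With probability at least $1/4$, the event $\mathcal B$ occurs and $S^*$ contains a hit. No member of $S$ hits on $\mathcal B$, so the chosen peptide has

$$\gamma:=\mathbb P(\mathcal B,\ h(e)=1)\ge\frac1{4M}.$$

The step raises $\mathrm{PI}$ by at least $\gamma$. The criteria are independent given $\mathcal B$, so the blamed criterion passes with conditional probability at most $(\gamma/\mathbb P(\mathcal B))^{1/d}$. Thus $\mathbb P(\mathcal B)$ falls by at most $\gamma^{1/d}\le(4M)^{1-1/d}\gamma$.

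If $\mathbb P(\mathcal B)$ ever drops below $3/4$, summing over the steps so far proves the claim. Otherwise $\mathrm{PI}\ge1/4$. $\square$

#### 1.2.2 Many Scenarios: Sample Grids of Labels

One scenario can do the work of several samples. We draw $s$ label vectors for each criterion and use their combinations, deleting enough vectors to remove every combination in which $S$ has a hit.

**Lemma 2.** Let $s=\lceil 8M\ln(8n)/k\rceil$. Then $V(M,k,n)\ge 1/(16s^{d-1})$.

*Proof.* It suffices to show that, whenever $\mathrm{PI}(S)\le1/(8s^{d-1})$, some choice of $H$ makes (1) gain at least $1/(16M)$.

For each $i$, draw independent copies $x_{i,1},\dots,x_{i,s}$ of $y_i|_S$. Every cell $u\in[s]^d$ gives a complete labeling $x_u=(x_{1,u_1},\dots,x_{d,u_d})$. Let $U_1$ consist of the first coordinates that occur in no cell with $F_S(x_u)=0$, and let $U_i=[s]$ for $i>1$. Define a scenario by

$$K_i=\sum_{v\in U_i}\frac{\mathbf 1\{y_i|_S=x_{i,v}\}}{\mathbb P(y_i|_S=x_{i,v})}.$$

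Build $k$ such grids independently, and let $H$ be the sum of their scenarios divided by $ks^d$. For any random variable $Z$ in the model, $\mathbb E[HZ]$ is the sum of $\mathbb E[Z\mid x_u]$ over retained cells, divided by $ks^d$.

A cell is deleted with probability at most $s^{d-1}\mathrm{PI}(S)\le1/8$. Hence

$$W=\mathbb E[H\,\mathbf 1\{S^*\text{ contains a hit}\}]$$

lies in $[0,1]$ and has mean at least $3/8$ over the choice of grids. So $W\ge1/4$ with probability at least $1/6$.

Next let $\phi_e(x)=F_S(x)\,\mathbb E[h(e)\mid x]\in[0,1]$, whose mean is $\mathrm{gain}(e)$. Let $\hat\phi_e$ be its average over all $ks^d$ cells. Retained cells have $F_S=1$, so $\mathbb E[Hh(e)]\le\hat\phi_e$.

We bound $\hat\phi_e$ by Hoeffding's device for U-statistics [7]. Partition $[s]^d$ into $s^{d-1}$ cyclic diagonals. One diagonal, taken in all $k$ grids, consists of $ks$ independent labelings. Convexity and $\mathrm e^z\le1+2z$ on $[0,1]$ give

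$$\mathbb E\exp(ks\,\hat\phi_e)\le\exp(2ks\,\mathrm{gain}(e)).$$

Therefore $\hat\phi_e>2\,\mathrm{gain}(e)+1/(8M)$ has probability at most $\mathrm e^{-ks/(8M)}\le1/(8n)$.

Since $1/6>1/8$, some choice of grids has $W\ge1/4$ and $\hat\phi_e\le2\,\mathrm{gain}(e)+1/(8M)$ for every $e$. For that choice, some member of $S^*\setminus S$ scores at least $1/(4M)$ in (1). The chosen peptide scores at least as much, so its gain is at least $1/(16M)$. $\square$

#### 1.2.3 The Upper Bound: Hiding the Good Peptides

Both of our hard models contain $M$ *good* peptides. Each passes criterion 1 according to a private coin of probability $1/M$ and always passes the other criteria. Thus $\mathrm{OPT}\ge1-1/\mathrm e>1/2$. All other peptides are *decoys*, independent of these coins.

Let $\nu$ be the model reweighted by $H/\mathbb EH$, and call $\nu(h(e)=1)$ the *score* of $e$. While $S$ contains only decoys, every good peptide scores exactly $1/M$. We will arrange that an unused decoy always scores more.

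**Lemma 3.** The upper bound in Theorem 1 holds.

*Proof.* Set

$$T=kM^2,\qquad a=\Big(\frac{2^{d+3}}M\Big)^{1/d},\qquad s=\Big\lfloor\min\Big\{\frac1a,\ \frac{M\ln n}{64dk\ln T}\Big\}\Big\rfloor.$$

We may assume $M>2^{d+3}$ and $s\ge1$, since otherwise the claimed bound exceeds 1 for large $C$. Put

$$m=\Big\lceil\frac{2dM\ln T}{s^{d-1}}\Big\rceil,\qquad q=\Big\lceil\frac{16dsk}M\Big\rceil.$$

It suffices to prove $V=O(m/M)$, so we may also assume $m\le M$.

*A family of sets.* We claim that there are sets $A_{ij}\subseteq[T]$, for $i\le d$ and $j\le m$, such that

$$\sum_{j}\prod_i\frac{|A_{ij}|}T\le2ma^d,\tag{2}$$

and such that all distributions $\mu_1,\dots,\mu_d$ on $[T]$ with atoms at most $1/s$ satisfy

$$\sum_j\prod_i\mu_i(A_{ij})\ge\tfrac12ma^d.\tag{3}$$

We follow the usual random construction for weak sources [4]. Put each point into each set independently with probability $a$. Then (2) holds with probability at least $1/2$.

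A distribution with atoms at most $1/s$ is a mixture of uniform distributions on $s$-subsets, so it is enough to check (3) for those. For a fixed choice of subsets, the variables $Z_j=\prod_i\mu_i(A_{ij})$ are independent and nonnegative, with

$$\mathbb EZ_j=a^d,\qquad \mathbb EZ_j^2\le(a^2+a/s)^d\le(2a/s)^d.$$

Independent nonnegative variables satisfy $\mathbb P(\sum Z_j\le\sum\mathbb EZ_j-t)\le\exp(-t^2/(2\sum\mathbb EZ_j^2))$ [12]. Hence (3) fails for this choice with probability at most

$$\exp\big(-m(as)^d/2^{d+3}\big)=\exp(-ms^d/M)\le T^{-2ds}.$$

There are at most $T^{ds}$ choices, and $T^{-ds}<1/2$. This proves the claim.

*The model.* Let $X_1,\dots,X_d$ be independent and uniform on $[T]$. Include $M$ identical copies of each of the following decoys, so that an unused copy is available at every step.

- For $j\le m$, a *large* decoy passes criterion $i$ exactly when $X_i\in A_{ij}$.
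- For $i\le d$ and nonempty $R\subseteq[T]$ with $|R|\le q$, a *small* decoy passes criterion $i$ exactly when $X_i\in R$. It always passes the other criteria.

Since $s\ge1$, we have $T\le M^3\ln n/(64d)$. Also $q\le1+\ln n/(4\ln T)$. The number of peptides is therefore at most

$$M+M^2+dMT^q\le M+M^2+M^4n^{1/4}(\ln n)/64\le n.$$

*A decoy always wins.* Suppose $S$ contains only decoys. Write $\nu=\sum_tw_t\nu_t$ as a mixture of at most $k$ laws, one for each scenario. Under each $\nu_t$ the $X_i$ are independent.

Assume that no large decoy scores above $1/M$. By Markov's inequality, the indices $t$ with

$$\sum_j\prod_i\nu_t(X_i\in A_{ij})\le 2m/M\tag{4}$$

have total weight at least $1/2$.

Fix such a $t$, and call a value of $X_i$ *heavy* if its $\nu_t$-probability exceeds $1/(2s)$. For some $i$, the heavy values carry mass at least $1/2$. Otherwise, conditioning each $X_i$ to avoid its heavy values would give atoms at most $1/s$. By (3), the left side of (4) would then be at least $2^{-d-1}ma^d=4m/M$.

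One criterion $i$ works for indices $t$ of total weight at least $1/(2d)$. Their heavy values form a set of at most $2sk$ points, which contains $X_i$ with $\nu$-probability at least $1/(4d)$. Let $R$ be its $q$ most probable points, or the whole set if it is smaller. The corresponding small decoy scores at least

$$\frac1{4d}\min\Big\{1,\frac q{2sk}\Big\}\ge\frac2M.$$

By induction, every $k$-scenario rule selects only decoys. By (2), its batch has

$$\mathrm{PI}\le2ma^d+Mq/T=O(m/M).\qquad\square$$

### 1.3 Complete Labelings: The Heuristic Used in POOL

The rules in Lemmas 1 and 2 leave labels uncertain. This is essential. Call a $k$-scenario rule *fully labeled* if each of its scenarios is a multiple of the indicator of one complete labeling of $S$.

**Proposition 1.** For all $M\ge4$ and $k\ge1$, there is a model with $\mathrm{OPT}>1/2$ and $(kM)^{O(1+k/M)}$ peptides on which every fully labeled $k$-scenario rule has $\mathrm{PI}=O(\ln(kM)/M)$.

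*Proof.* Let $b=\lceil\log_2(kM^2)\rceil$ and $q=\lceil2k/M\rceil$, and let $X$ be uniform on $\{0,1\}^b$. Add two kinds of decoys to the good peptides. Criteria not mentioned always pass.

- For $j\le b$ and $v\in\{0,1\}$, include one *probe*. It passes criterion 1 exactly when bit $j$ of $X$ equals $v$. It passes criterion 2 according to a private coin of probability $4/M$.
- For every nonempty $R\subseteq\{0,1\}^b$ with $|R|\le q$, include $M$ copies of a decoy that passes criterion 1 exactly when $X\in R$.

If neither probe for some bit belongs to $S$, one of those two probes scores at least $2/M$. Otherwise a complete labeling of $S$ determines $X$, so $X$ takes at most $k$ values under $\nu$. Some decoy of the second kind then scores at least $\min\{1,q/k\}\ge2/M$.

Thus only decoys are selected, and $\mathrm{PI}\le4b/M+Mq2^{-b}=O(\ln(kM)/M)$. $\square$

**Remark.** For $k=1$, the heuristic of [15] can be held to $O(\ln M/M)$ on polynomially many peptides, however its labels are chosen. Testing only the most promising peptide already gives $1/(2M)$. Algorithm 1 also maintains just one model per criterion, and it guarantees order $M^{-(1-1/d)}$.

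These are worst-case statements in the model-independent setting of the greedy guarantee in [15]. We do not claim that the hard models arise as Naïve Bayes posteriors, and the constants are not tuned for a particular batch size.

### 1.4 Why Invented Labels Mislead

Take $d=M=2$ and four peptides. Peptide $A$ passes each criterion with probability $0.9$. For $i=1,2$, peptide $B_i$ passes criterion $i$ exactly when $A$ fails it, and always passes the other criterion. Peptide $C$ is independent of these and hits with probability $0.8$.

The first choice is $A$, which hits with probability $0.81$. Given that $A$ misses, each $B_i$ hits with probability $0.1/0.19<0.8$. The exact greedy step therefore takes $C$ and reaches $\mathrm{PI}=0.962$.

Every invented failing labeling of $A$ makes some $B_i$ look certain to hit. The heuristic takes it and reaches only $0.91$. It selects the remedy for the particular failure that it imagined. The proofs above make this happen at every step.

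## 2 Scenario Lists That Serve Every Search Space

The budget $M\ln n$ grows with the search space. We now ask for a budget that depends only on $M$. Call a list of scenarios *$\varepsilon$-complete* for $S$ if its sum $H$ satisfies

$$H\le F_S,\qquad \mathbb E(F_S-H)\le\varepsilon.$$

For such a list, $\mathbb E[Hh(e)]\le\mathrm{gain}(e)$ and $\sum_{e\in S^*}\mathbb E[Hh(e)]\ge\mathrm{OPT}-\varepsilon-\mathrm{PI}(S)$. Hence the peptide chosen by (1) has

$$\mathrm{gain}(e)\ge\big(\mathrm{OPT}-\varepsilon-\mathrm{PI}(S)\big)/M.\tag{5}$$

If $H=0$, the right side is nonpositive and any step satisfies (5). Iterating gives $\mathrm{PI}\ge(1-1/\mathrm e)(\mathrm{OPT}-\varepsilon)$.

Let $N(M,\varepsilon)$ be the least length that suffices for an $\varepsilon$-complete list in every model and for every $|S|\le M$. Put

$$c_d=d\ln\frac d{d-1}.$$

**Theorem 2.**

(a) For fixed $\varepsilon\in(0,1)$, as $M\to\infty$,
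$$\ln N(M,\varepsilon)=(c_d+o(1))\,M^{1-1/d}\,(\ln(1/\varepsilon))^{1/d}.$$

(b) For $M\ge2$ and $k\ge M^{d+1}$,
$$V(M,k,\infty)=\Theta\Big(\min\Big\{1,\frac{\ln k}{M^{1-1/d}}\Big\}\Big).$$

A batch fails exactly when the $d$ sets $\{e\in S:y_i(e)=1\}$ have empty intersection. The closest earlier work therefore concerns set disjointness under product distributions. The exponent $1/2$ for two parties is due to Babai, Frankl and Simon [1], with logarithmic factors removed in [3, 9]. Dershowitz, Oshman and Roth [5] obtained communication complexity $M^{1-1/d}$ for $d$ parties, up to logarithmic factors. Part (a) finds the exact leading constant for nonnegative decompositions.

For the proof, we decompose one failure (Sect. 2.1), pass to a short list for a whole batch (Sect. 2.2), and choose parameters (Sect. 2.3).

### 2.1 Decomposing One Failure

**Lemma 4.** If $b_i\in(0,1]$ and $\sum_ib_i=d-1$, then $\sum_ib_i\ln(1/b_i)\le c_d(\prod_ib_i)^{1/d}$.

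*Proof.* For $d=2$ this is Lin's inequality [11]: the binary entropy of $b$, in bits, is at most $2\sqrt{b(1-b)}$.

Let $d\ge3$, $b_0=1-1/d$ and $\kappa=b_0\ln(1/b_0)<1/d$. By $\mathrm e^z\ge1+z$, the right side is at least $d\kappa+\kappa\sum_i\ln(b_i/b_0)$. So it suffices that $\sum_i\varphi(b_i)\le d\varphi(b_0)$, where $\varphi(b)=-(b+\kappa)\ln b$. This function is concave on $[\kappa,1]$, which settles the case where all $b_i\ge\kappa$.

Otherwise, say $b_1=\beta<1/d$. Since $\sum_{i>1}(1-b_i)=\beta$, the left side is at most $\beta(1+\ln(1/\beta))$, and $\prod_ib_i\ge\beta(1-\beta)$. For $j=3,4$, the ratio

$$\frac{\beta(1+\ln(1/\beta))}{(\beta(1-\beta))^{1/j}}$$

increases on $(0,1/j]$. Its value at $1/j$ is below $1.16$ for $j=3$ and below $0.91$ for $j=4$. We finish using $c_3>1.21$ when $d=3$, and $c_d>1$ when $d\ge4$. $\square$

From now on $r=1+\theta$, where $\theta>0$ is small, and $\|Z\|_r=(\mathbb EZ^r)^{1/r}$.

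**Lemma 5.** There is $\Gamma=\Gamma(\theta)\ge1$ satisfying

$$\ln\Gamma=(d-1+o(1))(c_d\theta/d)^{d/(d-1)}\qquad(\theta\to0)$$

with the following property. For every product distribution on $\{0,1\}^d$, the function $1-\prod_ix_i$ is a finite sum of nonnegative product functions $\psi$ with $\sum\|\psi\|_r\le\Gamma^{1/r}$.

*Proof.* Let $p_i=\mathbb P(x_i=1)$, with $p_1$ smallest, and let $g=(\prod_ip_i)^{1/d}$. Any decomposition has $\sum\|\psi\|_r=1-g^d+D$, where $D=\sum(\|\psi\|_r-\|\psi\|_1)$. We will obtain, uniformly in $p$,

$$D\le g^d\qquad\text{or}\qquad D\le(c_d+o(1))\theta g+o(\theta^2).\tag{6}$$

Maximizing $(c_d+o(1))\theta g-g^d$ over $g$ then proves the lemma.

Put $\xi=1/(8d)$. The indicator of a point of probability $u$, multiplied by a number in $[0,1]$, contributes at most

$$u^{1/r}-u\le\theta u^{1-\theta}\ln(1/u)=O(\theta u^{1-\xi})\tag{7}$$

to $D$.

First use $1-x_1$ together with the indicators of the remaining failing points. The first term contributes at most $\theta p_1$, so $D=O(\theta p_1^{1-\xi})$. This gives the first alternative in (6) if $g\ge\theta^{1/(2d)}$. For smaller $g$, it gives the second alternative if $p_1\le\theta^2$ or $p_1\le g^{1+2\xi}$.

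In the remaining case $g=o(1)$ and $\theta^2<p_i\le g^d/p_1^{d-1}\le g^{3/4}$ for every $i$. Choose $\tau>0$ so that the numbers $b_i=\min\{1,p_i/\tau\}$ sum to $d-1$. Then $\tau\le2$, so $b_i\ge\theta^2/2$. The numbers $\pi_i=1-b_i$ sum to 1. Define

$$\psi_i(x)=\pi_i(1-x_i)\prod_lb_l^{-x_l},\qquad w(x)=\sum_i\psi_i(x)=\frac{1-\sum_l\pi_lx_l}{\prod_l(1-\pi_l)^{x_l}}.$$

We have $0\le w\le1$. Moreover, $w=1$ when $x$ has at most one nonzero coordinate, and $w(1,\dots,1)=0$. Complete the decomposition with multiples of point indicators. Each point used has probability at most $g^{3/2}$, so by (7) these terms contribute $o(\theta g)$. Likewise $1-\mathbb Ew=O(g^{3/2})$.

Jensen's inequality with weights $\pi_i$ gives

$$\Big(\sum_i\|\psi_i\|_r\Big)^r\le\mathbb E\Big[w\prod_lb_l^{-\theta x_l}\Big]\le\mathbb Ew+\Delta,\qquad \Delta=\prod_l\big(1+p_l(b_l^{-\theta}-1)\big)-1.$$

Since $z^{1/r}\le1+(z-1)/r$, the $\psi_i$ contribute at most $\theta(1-\mathbb Ew)+\Delta$ to $D$.

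Finally, $p_l\ge\tau b_l$, with equality when $b_l<1$. Lemma 4 gives

$$\sum_lp_l\ln(1/b_l)=\tau\sum_lb_l\ln(1/b_l)\le c_dg.$$

As $\theta\ln(1/b_l)=o(1)$, we get $\Delta\le(c_d+o(1))\theta g$. This proves (6). $\square$

### 2.2 From One Failure to a Short List

**Lemma 6.** Let $|S|\le m$ with $m\ge1$, and let $B>1$ and $0<\eta<1$. Put

$$\rho=\min\Big\{\frac{\Gamma^m}{B^\theta},\ \frac{\Gamma^m-1+\mathrm{PI}(S)+\theta}{\theta\ln B}\Big\},\qquad R=\max\big\{B,(d\Gamma^m/\eta)^{1/\theta}\big\}.$$

Then $S$ has a $(\rho+3\eta)$-complete list of length $O(\eta^{-2}mB\ln^dR)$.

*Proof. An exact decomposition.* We claim that $F_S=\sum_tK_t$ for scenarios with $A:=\sum_t\|K_t\|_r\le\Gamma^{m/r}$. Start with the constant 1 and add the peptides one at a time, discarding terms of norm zero.

For a current term $K$, the law reweighted by $K^r$ keeps the criteria independent. Apply Lemma 5 to the next peptide under this law. Then $\|K\psi\|_r$ equals $\|K\|_r$ times the norm of $\psi$ under the reweighted law. Each peptide therefore multiplies the sum of norms by at most $\Gamma^{1/r}$. This proves the claim. If $A=0$, the empty list suffices.

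*A tail bound.* Draw $t$ with probability $\|K_t\|_r/A$, independently of the labels, and set $G=AK_t/\|K_t\|_r$. Averaging $G$ over $t$ gives $F_S$. Averaging over both $t$ and the labels gives $\mathbb EG=1-\mathrm{PI}(S)$ and $\mathbb EG^r\le\Gamma^m$.

It follows that $\mathbb E[G;\,G>B]\le\rho$. The first bound in $\rho$ is Markov's inequality. For the second, $G^r-G+\theta$ is nonnegative by Bernoulli's inequality, and it is at least $\theta G\ln B$ when $G>B$.

*Truncation.* For each $t$, write $G=A\prod_ig_i(y_i|_S)$ with $\|g_i\|_r=1$. Note that $A\le\Gamma^m\le R$. Divide $[0,R]$ into $[0,R^{-d}]$ and $O(\ln R)$ intervals whose endpoints have ratio at most 2. This divides the event $\{g_i\le R\text{ for all }i\}$ into $O(\ln^dR)$ product cells.

Keep the cells on which $G\le B$ somewhere, and let $G'$ be $G$ restricted to them. It is a sum of $O(\ln^dR)$ scenarios. If a cell uses the bottom interval, then $G\le1$ on it. On any other cell, $G$ varies by a factor at most $2^d$. Thus $G'\le2^dB$. Also

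$$\mathbb E(G-G')\le\rho+\sum_i\mathbb E[G;\,g_i>R]\le\rho+dAR^{-\theta}\le\rho+\eta.$$

*Sampling.* As in Wyner's covering argument [16], average the functions $G'$ from $J=\lceil3\cdot2^dB(dm+1)/\eta^2\rceil$ independent draws of $t$. At a fixed labeling, each term has mean at most $F_S\le1$ and variance at most $2^dB$. By Bernstein's inequality, the average differs from its mean by more than $\eta$ with probability at most $2\mathrm e^{-(dm+1)}$.

There are at most $2^{dm}$ labelings, so some outcome is within $\eta$ at all of them. Let $H$ be that average divided by $1+\eta$. It vanishes where $F_S=0$ and is at most 1 elsewhere. Its expectation is at least $\mathbb EF_S-\rho-3\eta$. $\square$

### 2.3 Proof of Theorem 2

*Upper bound in (a).* Let $L=\ln(1/\varepsilon)$. Apply Lemma 6 with

$$m=M,\qquad \theta=\frac d{c_d}\Big(\frac LM\Big)^{1-1/d},\qquad \eta=\frac\varepsilon{3M},\qquad B^\theta=\frac{\Gamma^M}{\varepsilon-3\eta}.$$

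The list is $\varepsilon$-complete. Lemma 5 gives $M\ln\Gamma=(d-1)L+o(1)$, so

$$\ln B=(dL+o(1))/\theta=(c_d+o(1))M^{1-1/d}L^{1/d}.$$

The other factors in the length are polynomial in $M$.

*Lower bound in (a).* For $\sigma:S\to[d]$, let $\mathcal B_\sigma$ be the event that $y_{\sigma(e)}(e)=0$ for all $e\in S$. Every scenario $K\le F_S$ is supported in some $\mathcal B_\sigma$. Otherwise there would be an $e$ such that, for every $i$, the event $\{K_i>0,\ y_i(e)=1\}$ has positive probability. Independence would then contradict $K\le F_S$.

Take $|S|=M$. Following [1], let each $y_i|_S$ be the indicator of a uniformly random $s$-subset, where $s=\lfloor(1-\gamma)M^{1-1/d}L^{1/d}\rfloor$ and $\gamma\in(0,1)$ is fixed. By the inequality of arithmetic and geometric means,

$$\mathbb P(\mathcal B_\sigma)\le\prod_i\Big(1-\frac{|\sigma^{-1}(i)|}M\Big)^s\le\mathrm e^{-c_ds}.\tag{8}$$

Let $Z\le s$ be the size of the intersection of the first $d-1$ subsets, so $\mathbb EZ=s^{d-1}/M^{d-2}$. By Jensen's inequality,

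$$\mathbb EF_S=\mathbb E\prod_{j=0}^{Z-1}\Big(1-\frac s{M-j}\Big)\ge\Big(1-\frac s{M-s}\Big)^{\mathbb EZ}=\varepsilon^{(1-\gamma)^d+o(1)}.$$

Thus $\mathbb EF_S-\varepsilon$ stays bounded away from zero. By (8), an $\varepsilon$-complete list has length at least $(\mathbb EF_S-\varepsilon)\mathrm e^{c_ds}$. Now let $\gamma\to0$.

*Part (b).* The upper bound follows from Theorem 1 by letting $n\to\infty$. For the lower bound we may assume $M$ is large, since $V\ge1/(2M)$. For a small constant $c\le1/8$, set

$$\lambda=c\min\Big\{1,\frac{\ln k}{M^{1-1/d}}\Big\},\qquad m=\lceil8\lambda M\rceil\le M,\qquad\theta=M^{-(1-1/d)}.$$

Then $\ln\Gamma=O(1/M)$, so $\Gamma^m-1=O(\lambda+1/M)$. While $|S|\le m$ and $\mathrm{PI}(S)\le\lambda$, we have $\rho\le C_1(\lambda/\theta+1)/\ln B$, with $C_1$ independent of $c$.

Choose $\ln B=8C_1(\lambda/\theta+1)$ and $\eta=1/24$. Since $\ln R=O(M^{1-1/d})$, Lemma 6 gives a $\frac14$-complete list of length

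$$O(M^dB)=O\big(k^{d/(d+1)+8C_1c}\big).$$

This is at most $k$ for small $c$ and large $M$. By (5), each such step gains at least $1/(8M)$. Hence $\mathrm{PI}\ge\lambda$ after $m$ steps. $\square$

**Remark.** Fix $\delta\in(0,1)$ and suppose $|S|=M$ and $\mathbb EF_S\ge\delta$. For every $\varepsilon<\delta$, some $\mathcal B_\sigma$ has probability at least $(\delta-\varepsilon)/N(M,\varepsilon)$. Letting $\varepsilon$ approach $\delta$ gives

$$\max_\sigma\mathbb P(\mathcal B_\sigma)\ge\exp\big(-(c_d+o(1))M^{1-1/d}(\ln(1/\delta))^{1/d}\big),$$

and (8) shows that $c_d$ is optimal.

For $d=2$, this concerns two families of subsets of $[M]$ in which at least a fraction $\delta$ of the pairs are disjoint. They have cross-disjoint subfamilies containing at least a fraction $4^{-(1+o(1))\sqrt{M\ln(1/\delta)}}$ of all pairs. Hunter, Milojević, Sudakov and Tomon [8, Theorem 1.10] proved the bound $2^{-O(\sqrt{M\log(1/\delta)})}$, settling a conjecture of Singer and Sudan. For fixed $\delta$, the inequality above supplies the optimal constant in their theorem and extends it to $d$ families.
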